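# Unconditional Time-Space Tradeoffs for Frequent Directions Near the Minimum Space

Claude

*Autonomous unpublished manuscript*

## Abstract

Frequent Directions reads the rows of $A\in\mathbb R^{n\times d}$ once and, in about $(k+1/\alpha)d$ words, keeps a sketch with covariance error $\alpha\|A-[A]_k\|_F^2$. Huang (2019) asked whether this can be done in input sparsity time, and gave a conditional lower bound of $k$ operations per nonzero. We prove unconditional lower bounds for algorithms whose memory is close to $kd$.

Suppose that rows may have $s\ge 2k$ nonzeros and that the memory has $(k+j)d$ words, where $\max(1,k^2/d)\le j\le c_0k$ for a small constant $c_0$. On long streams, the algorithm must overwrite $\Omega(k/j)$ words per nonzero, even if reading and computing are free. This holds in two models:

- the cell-probe model, with failure probability $1/k$, words of $\beta\ge(k/j)\log(nd)$ bits and $O(\beta)$-bit integer entries;
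- exact real arithmetic on arbitrary real inputs.

We give matching upper bounds in both models, for stated ranges of sparsity. With $O(kd)$ real registers, the cost of dense rows is determined by a rectangular matrix multiplication exponent. The case of sparse rows in $O(kd)$ space remains open.

**Keywords:** Matrix Sketching, Frequent Directions, Cell-Probe Lower Bounds

## 1. Introduction

A streaming algorithm for a large matrix is judged by its memory, its error and its update time. For covariance sketches, the first two are well understood. Frequent Directions (FD) of Liberty (2013) stores only about $1/\alpha$ rows beyond the $k$ directions that it protects, and its space is essentially optimal (Woodruff, 2014).

Much less is known about time. The original FD rewrites its whole sketch after every row. The usual remedy is to double the memory, collect rows in the spare half, and process them together. Asymptotic notation hides this doubling, so it looks like a detail of the implementation. We study the following question:

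- *Is the spare memory necessary, and how much speed does a given amount of it buy?*

We show that $j$ spare rows reduce the cost per nonzero from $k$ to at best $k/j$. No conjecture is involved.

### 1.1. Problem Definitions

Write $\Delta=\|A-[A]_k\|_F^2$, where $[A]_k$ is the best rank-$k$ approximation of $A$. A stream is *$s$-sparse* if each row has at most $s$ nonzeros, so that $\mathsf{nnz}(A)\le ns$.

**Definition 1** *For $0<\alpha\le1$, a matrix $B$ is an $(\alpha,k)$-cov-sketch of $A$ if $\|A^TA-B^TB\|_2\le\alpha\Delta$. It is an $(\alpha,k)$-cov-sketch at precision $\beta$ if*
$$\|A^TA-B^TB\|_2\le\alpha\Delta+4^{-\beta}\|A\|_F^2 .$$

The second notion allows for roundoff. It is weaker, so lower bounds for it also apply to the first.

An algorithm knows the parameters and the index of the current row, and has a free random seed. Only its memory is carried from one row to the next. It produces $B$ once, at the end. A *write* is a change of one memory word.

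**Definition 2 (Cell-probe model)** *The memory consists of $S$ cells of $\beta$ bits. The next memory state is an arbitrary function of the current state, the current row and the seed.*

**Definition 3 (Real-register model)** *The memory consists of $S$ real registers and a finite control of any size. For each seed, the transitions and the output are arbitrary semialgebraic maps. The algorithm is* arithmetic *if each transition is a finite tree of steps. A step either branches on a comparison or evaluates a semialgebraic function of at most two values, such as $+,-,\times,\div,\sqrt{\ }$ or a copy.*

Lower bounds on writes in the first model are lower bounds on word RAM time. The second model permits exact SVDs, so it contains FD as usually analyzed. Its cost bounds must hold for all real inputs, whatever their magnitudes.

Throughout, condition $(\star)$ means that
$$2k\le s\le d,\qquad 1\le j\le k,\qquad k^2\le jd,\qquad n\ge100\,kd/s. \tag{$\star$}$$

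### 1.2. Previous Results

FD with $\ell$ rows has error at most $\Delta/(\ell-k)$ for every $k<\ell$ (Liberty, 2013; Ghashami and Phillips, 2014). Versions for sparse matrices were given by Ghashami et al. (2016) and Luo et al. (2016). Huang (2019) obtained leading time $O(\mathsf{nnz}(A)k)$ in space $O((k+1/\alpha)d)$. He also showed, following Musco and Woodruff (2017), that a faster algorithm would multiply a sparse matrix by $k$ dense vectors faster than the direct method.

That evidence has since weakened. Building on Alman and Vassilevska Williams (2026), Alman, Nogler and Vassilevska Williams (2026) beat the direct method by a polynomial factor for some shapes. We know of no earlier unconditional bound for covariance sketching that exceeds the input size.

### 1.3. Our Contributions

1. Under $(\star)$ and $j\le c_0k$, a cell-probe algorithm with $(k+j)d$ cells of $\beta\ge(k/j)\log(nd)$ bits and failure probability $1/k$ needs $\Omega(nsk/j)$ writes on $O(\beta)$-bit integer inputs (Theorem 6). The bound is amortized and allows adaptivity. At precision $\beta$ it is tight when $k^2s\le jd$ and $j\ge1/\alpha$ (Theorem 10).

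2. Under $(\star)$, the same lower bound holds with $(k+j)d$ real registers (Theorem 11). In particular, take $k=\ell-1\le\sqrt d$ and $s\ge2k$. In this model, any algorithm with the $\ell d+O(d)$ registers and the error guarantees of FD needs $\Omega(\ell)$ time per nonzero.

3. A deterministic algorithm matches this bound in running time, in the ranges shown in Table 1 (Theorem 15).

4. For dense rows, $k=\Theta(d^\kappa)$ and $\alpha\ge1/k$, arithmetic algorithms with $O(kd)$ registers reach almost linear time if and only if $\omega(1,\kappa,\kappa)=1+\kappa$ (Theorem 16).

| Memory | Cost per nonzero | Range |
|---|---|---|
| $O(kd)$ words (Huang, 2019) | $O(k)$, conditionally optimal | lower order terms omitted |
| $(k+O(j))d$ cells (**new**) | $\Theta(k/j)$ probes | precision $\beta\ge\frac kj\log(nd)$, $k^2s\le jd$, $j=o(k)$ |
| $(k+O(1))d$ registers (**new**) | $\Theta(k)$ steps | $s\ge k^2\log k$ |
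| $(k+O(j))d$ registers (**new**) | $(k/j)\,d^{o(1)}$ steps | $\kappa\le\frac13$, $jd/s\le k^{1-\kappa}$ |
| $O(kd)$ registers (**new**) | $d^{\omega(1,\kappa,\kappa)-1-\kappa\pm o(1)}$ steps | $s=d$ |

Table 1: Optimal costs on long streams, for constant $\alpha$, $k=\Theta(d^\kappa)$ and $s\ge 2k$.

The first two bounds are superlinear only when the memory is $(1+o(1))kd$. A polynomial gap in the cell-probe model also needs long words. With $\beta=C\log(nd)$, Theorem 6 gives at most $\Omega(C)$ writes per nonzero.

### 1.4. Other Related Work

Tradeoffs between redundancy and query time are known for static succinct data structures (Gál and Miltersen, 2007; Golynski, 2009; Chakraborty et al., 2018). Larsen et al. (2015) proved update time lower bounds for nonadaptive turnstile algorithms. In Section 3, the use of mixed second derivatives goes back to Abelson (1980). The passage from arithmetic steps to tensor rank in Section 5 follows Strassen (1973).

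### 1.5. Preliminaries and Notations

Logarithms are binary. We write $H$ for entropy and $I$ for mutual information. The exponent $\omega(a,b,c)$ is that of multiplying a $d^a\times d^b$ matrix by a $d^b\times d^c$ matrix in characteristic zero. It is symmetric in its arguments, and $\omega=\omega(1,1,1)$. For every fixed $\eta>0$, the usual depth-first recursion takes $O(d^{\omega(a,b,c)+\eta})$ steps, in space linear in the three matrices.

### 1.6. Tools

**Hard streams.** We use the matrices of Huang (2019). Let $d'=d-k$ and
$$A=[M,\;wC],\qquad M\in\mathbb R^{n\times d'},\quad C\in\mathbb R^{n\times k}.$$
Then $\Delta\le\|M\|_F^2$ for every $w$, and the top right block of $A^TA$ is $wM^TC$.

Partition $[d']$ into $g=\lceil d'/(s-k)\rceil\le4d/s$ sets of size at most $s-k$. The rows of $M$ are supported on these sets in cyclic order, so $A$ is $s$-sparse. One cycle of $g$ rows is a *round*. A round has one permitted entry in each column of $M$.

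**Entropy.** We use Shearer's inequality (Chung et al., 1986): if every index in $G$ lies in at least $t$ of the sets $Y_1,\dots,Y_u$, then $tH(X_G)\le\sum_\nu H(X_{Y_\nu})$. We also need the following standard fact, proved in Appendix A.1.

**Lemma 4** *Let $P$ be uniform on a finite abelian group with subgroups $\mathcal A,\mathcal B$. For every finite random variable $X$,*
$$H(X\mid P+\mathcal A+\mathcal B)\le H(X\mid P+\mathcal A)+H(X\mid P+\mathcal B).$$

**Rectangular products.** The next result extends the bound $\omega\le9/4$ (OpenAI, 2026). We use it only for upper bounds.

**Theorem 5 (Amanov et al., 2026; Uznański, 2026)** *If $1/c\ge1/a+1/b$, then $\omega(a,b,c)=a+b$. Also, $\omega(1,x,1)\le1+x+1/(4x)$ for $x\ge1/2$.*

## 2. The Tradeoff in the Cell-Probe Model

**Theorem 6** *There is a constant $c_0>0$ with the following property. Assume $(\star)$, $j\le c_0k$ and $\beta\ge(k/j)\log(nd)$. Consider an algorithm with at most $(k+j)d$ cells. Suppose that on every $s$-sparse integer stream with entries bounded by $4^\beta$, it outputs an $(\alpha,k)$-cov-sketch at precision $\beta$ with probability at least $1-1/k$. Then on some such stream it makes $\Omega(nsk/j)$ writes in expectation.*

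**Overview of the proof.** The memory is almost filled by the product $P=M^TC$. A block of $O(j)$ rounds randomizes $P$ along a subgroup. The cells that survive the block can therefore depend on little except the coset of $P$.

Call a cell *popular* if a random block is likely to change it. By comparing pairs of blocks, we show that the unpopular cells are nearly determined by $P$ with any one group of columns deleted. It follows that they hold little information. The popular cells must then hold most of $P$, so there are $\Omega(kd)$ of them.

### 2.1. The Input Distribution

Put $\mu=jd\beta$. Let $R=c_1j$ for a large integer constant $c_1$, and let $c_0=1/c_1$. The constants in $O(\mu)$ below do not depend on $c_1$. Since $S\le2kd$, we have $S\log(nd)=O(\mu)$.

Set $q=\lfloor2^\beta/(8nd)\rfloor$ and $w=8ndq^2\le4^\beta$. The entries of $M$ lie in $\{0,\dots,q-1\}$, and those of $C$ lie in $\{0,1\}$. The allowed error is at most
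$$ndq^2+4^{-\beta}ndw^2\le w/4 .$$
So a correct sketch determines the integer matrix $M^TC$ by rounding.

Split the columns of $C$ into $K=\lceil k/R\rceil\le2k/R$ groups of at most $R$ columns each. A *block* consists of $R$ rounds. It is specified by a pattern $c\in\{0,1\}^K$ and a matrix $X\in\{0,\dots,q-1\}^{d'\times R}$. In round $\rho$:

- the entries of $M$ are given by column $\rho$ of $X$;
- every row of $C$ has $c_i$ in the $\rho$th column of group $i$, if that column exists, and zeros elsewhere.

Let $P$ be the current value of $M^TC$ modulo $q$. It lies in
$$\mathcal G=\mathbb Z_q^{d'\times k}=\mathcal G_1\oplus\dots\oplus\mathcal G_K,$$
with one summand for each group of columns. A block adds $\varphi_c(X)$ to $P$. Here $\varphi_c$ places a copy of $X$, truncated if necessary, in each group with $c_i=1$. Let $\mathcal H_c$ be the image of this homomorphism. If $c$ and $c'$ differ only in bit $i$, then $\varphi_c-\varphi_{c'}$ has image $\mathcal G_i$. Hence
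$$\mathcal G_i\subseteq\mathcal H_c+\mathcal H_{c'}. \tag{1}$$

Every block has an independent uniform $X$. The first $K$ blocks have patterns $e_1,\dots,e_K$, so $P$ is uniform on $\mathcal G$ at all later block boundaries. The remaining blocks have independent uniform patterns, and we call them *random*. Leftover rows are zero. By $(\star)$ there are at least $n/(2Rg)\ge ns/(8Rd)$ random blocks.

Suppose that the expected number of writes is at most $\Lambda$ on every stream. By Markov's inequality, we can fix a seed that has failure probability at most $3/k$ and expected cost at most $3\Lambda$ on this distribution.

Let $\sigma$ be the memory just before or just after a random block, and let $P$ be the product at that time. From $\sigma$ and the later rows, one can finish the run, recover the final product and subtract the later contributions. The later rows are independent of $(\sigma,P)$. So Fano's inequality gives $H(P\mid\sigma)\le1+3d\beta$. Moreover, $H(P)=kd'\log q\ge kd\beta-O(\mu)$ and $H(\sigma)\le kd\beta+\mu$. Therefore
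$$H(\sigma)\ge kd\beta-O(\mu),\qquad H(\sigma\mid P)=O(\mu). \tag{2}$$
In particular, $(k-O(j))d$ cells are necessary whatever the running time.

### 2.2. Proof of Theorem 6

Fix a random block, and let $\sigma,P$ be the values before it. Let $T=T(\sigma,c,X)$ be the set of cells whose contents differ after it. For a set $U$ of cells, write $\sigma\setminus U$ for the pair consisting of $U$ and the contents of $\sigma$ outside $U$. A random set of cells has entropy at most $S$. This bound is how we pay for adaptivity.

**Lemma 7** $H(\sigma\setminus T\mid P+\mathcal H_c,\,c)=O(\mu)$.

**Proof** Let $\sigma',P'$ be the values after the block. Since $\sigma\setminus T=\sigma'\setminus T$, (2) gives
$$H(\sigma\setminus T\mid P',c)\le H(\sigma'\mid P')+S=O(\mu).$$
Given $c$ and the coset $P+\mathcal H_c$, the value $P'$ is uniform in that coset and independent of $\sigma$. Thus
$$I(\sigma\setminus T;\,P'\mid P+\mathcal H_c,c)\le I(\sigma,T;\,P'\mid P+\mathcal H_c,c)\le H(T)\le S.$$
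The coset is a function of $(P',c)$, so adding the two bounds proves the lemma. ∎

Fix $i\in[K]$. Let $c'$ be $c$ with bit $i$ flipped, and let $X'$ be an independent copy of $X$. Define
$$U=T(\sigma,c,X)\cup T(\sigma,c',X').$$
Both alternatives start from the same memory $\sigma$.

**Lemma 8** $H(\sigma\setminus U\mid P+\mathcal G_i,\,c)=O(\mu)$.

**Proof** The variable $\sigma\setminus U$ is determined by $\sigma\setminus T$ and $U$. So its entropy given $(P+\mathcal H_c,c)$ is $O(\mu)$, by Lemma 7. The pattern $c'$ is also uniform, and it determines $c$. So the same bound holds given $(P+\mathcal H_{c'},c)$.

Applying Lemma 4 for each value of $c$ gives
$$H(\sigma\setminus U\mid P+\mathcal H_c+\mathcal H_{c'},\,c)=O(\mu).$$
By (1), this coset is determined by $P+\mathcal G_i$ and $c$. ∎

Let $Z=Z(\sigma)$ be the set of cells that belong to $T(\sigma,c,X)$ with probability more than $1/4$ over $(c,X)$. These are the popular cells. The set $Z$ does not depend on $i$, and $\mathbb E|Z|\le4\,\mathbb E|T|$.

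**Lemma 9** $H(\sigma\setminus Z\mid P+\mathcal G_i)=O(\mu)$ *for every $i$.*

**Proof** Keep $(\sigma,P)$ and repeat the experiment defining $U$ independently $u=\lceil8\ln k\rceil$ times. This gives sets $U_1,\dots,U_u$ and a list $\mathbf c$ of patterns. Let $G$ be the set of cells that lie outside at least $u/4$ of the sets. Put
$$D=(P+\mathcal G_i,\ \mathbf c,\ Z,\ U_1,\dots,U_u).$$
Given $D$, all these sets are fixed. Shearer's inequality and Lemma 8 give
$$H(\sigma_G\mid D)\le\frac4u\sum_{\nu=1}^uH(\sigma\setminus U_\nu\mid D)=O(\mu).$$

Given $\sigma$, a cell outside $Z$ lies in each $U_\nu$ with probability at most $1/2$, independently over $\nu$. By Hoeffding's inequality, it is missing from $G$ with probability at most $e^{-u/8}\le1/k$. So the cells outside $Z\cup G$ contribute at most $\beta S/k=O(\mu)$ bits given $D$.

Finally, $\mathbf c$ is independent of $(\sigma,P)$. Hence
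$$H(\sigma\setminus Z\mid P+\mathcal G_i)=H(\sigma\setminus Z\mid P+\mathcal G_i,\mathbf c)\le(u+1)S+H(\sigma\setminus Z\mid D)=O(\mu).\qquad∎$$

The subgroups $\mathcal G_i$ sum to $\mathcal G$. Repeated use of Lemma 4 therefore gives $H(\sigma\setminus Z)\le K\cdot O(\mu)$. With (2),
$$kd\beta-O(\mu)\le H(\sigma)\le H(\sigma\setminus Z)+\beta\,\mathbb E|Z|\le O(K\mu)+4\beta\,\mathbb E|T|.$$
Since $K\mu\le2kd\beta/c_1$, a large enough $c_1$ gives $\mathbb E|T|\ge kd/8$. Summing over the random blocks yields $3\Lambda\ge nsk/(64R)$. This proves Theorem 6. ∎

### 2.3. A Matching Upper Bound

**Theorem 10** *Assume $(\star)$, $j\ge1/\alpha$, $k^2s\le jd$ and $\beta\ge(k/j)\log(nd)$. On the streams of Theorem 6, a deterministic cell-probe algorithm computes an $(\alpha,k)$-cov-sketch at precision $\beta$. It uses $(k+O(j))d$ cells and makes $O(nsk/j)$ reads and writes.*

**Proof** Let $\ell=k+\lceil2/\alpha\rceil$ and $\gamma=\alpha/(32ndk)$. Store a sketch $B$ with $\ell$ rows, a buffer of $\lfloor jd/s\rfloor$ rows, and the squared Frobenius norm $x^2$ of the input so far. When the buffer fills or the stream ends, do the following, unless $x=0$.

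1. Stack the buffer under $B$. Subtract the $(\ell+1)$st squared singular value $\delta$ from all squared singular values, truncating at zero. Call the resulting $\ell$-row matrix $B^\circ$.
2. Mark the $ks$ columns of $B^\circ$ with the largest norms. Let $y$ be the larger of $2^{-\beta}x$ and the Frobenius norm of the unmarked columns.
3. Obtain $B$ by rounding the entries of $B^\circ$ toward zero. The grid step is the largest power of two not exceeding $\gamma2^{-\beta}y/\sqrt{\ell d}$.

**Correctness.** We always have $\|B\|_F\le\|B^\circ\|_F\le x$. So one rounding changes the Gram matrix by at most $2x\gamma2^{-\beta}y\le2\gamma y^2$ in spectral norm. Let $\nu$ be the sum of the norms of these changes. At every step, $B^{\circ T}B^\circ\preceq A^TA+\nu I$.

Every matrix has $k$ rows whose span approximates it with squared Frobenius error at most $(k+1)\Delta$ (Deshpande et al., 2006). These rows occupy at most $ks$ columns. The other columns of $A$ therefore have total squared norm at most $2k\Delta$. It follows that
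$$y^2\le4^{-\beta}\|A\|_F^2+2k\Delta+d\nu .$$
Summing over at most $n$ roundings and solving for $\nu$ gives $2d\nu\le4^{-\beta}\|A\|_F^2+\alpha\Delta/2$.

Each shrinking step removes a positive semidefinite matrix of norm $\delta$. If $\delta>0$, this matrix dominates $\delta$ times a projector of rank $\ell$. Taking traces on the orthogonal complement of the top $k$ right singular vectors of $A$ gives $(\ell-k)\sum\delta\le\Delta+d\nu$. The final error is at most $\sum\delta+\nu\le\alpha\Delta/2+2d\nu$, as required.

**Space and probes.** An unmarked entry takes $\beta+O(\log nd)$ bits, and a marked entry takes $\beta$ more. The buffer and the bookkeeping take $O(jd\beta)$ bits. The total is
$$\ell d(\beta+O(\log nd))+\ell ks\beta+O(jd\beta)=(k+O(j))d\beta .$$
The buffer is processed $O(ns/(jd))$ times, with $O(kd)$ probes each time. ∎

## 3. The Lower Bound for Real Registers

**Theorem 11** *Assume $(\star)$. Consider a real-register algorithm with at most $(k+j)d$ registers. Suppose that it outputs an $(\alpha,k)$-cov-sketch of every $s$-sparse real stream with probability at least $2/3$. Then its worst-case expected number of writes is $\Omega(nsk/j)$.*

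**Overview of the proof.** We run the algorithm with an infinitely large $w$, so that its output can be differentiated as if it were exact. Because the memory is nearly full, many perturbations of a block can be cancelled in memory by perturbing the first rows. Differentiating again, this time in $C$, gives $\Omega(kd)$ independent directions. Only the registers changed during the block can supply them.

### 3.1. A Generic Run

Let $x$ list the permitted entries of $M$ and all entries of $C$. Suppose that the expected cost is at most $\Lambda$ on every input. Cost may mean either writes or arithmetic steps.

Call a run *good* if its cost is at most $3\Lambda$ and the top right block of $B^TB$ is entrywise within $\alpha\|M\|_F^2$ of $wM^TC$. On each input, the run is good with probability at least $1/3$.

For a fixed seed, the good pairs $(x,w)$ form a semialgebraic set. So for each $x$, goodness is eventually constant as $w\to\infty$. Draw the entries of $x$ independently and uniformly from $(1,2)$. By dominated convergence, there is a seed for which a set of $x$ of positive measure is good for all large $w$.

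Fix this seed. Let $\mathbb F_0$ be the field generated by $\alpha$ and the finitely many constants of the algorithm. Almost every $x$ has coordinates that are algebraically independent over $\mathbb F_0$. Choose such an $x$ that is good for all large $w$.

Let $\mathbb K$ be the real closure of $\mathbb F_0(x)$ in $\mathbb R$. Let $\mathbb F$ be the field of Puiseux series over $\mathbb K$ in a positive infinitesimal $\epsilon$. This field is real closed. By the Tarski–Seidenberg principle (Basu et al., 2006), the algorithm can be run over $\mathbb F$, and its run with $w=1/\epsilon$ is good. Every value it computes is algebraic over $\mathbb F_0$ and the arguments used. If $\Pi$ is $\epsilon$ times the top right block of $B^TB$, then
$$\Pi=M^TC+O(\epsilon). \tag{3}$$

For each coordinate $z$ of $x$, the derivation $\partial_z$ of $\mathbb F_0(x)$ extends uniquely to $\mathbb K$. We extend it to $\mathbb F$ coefficient by coefficient. These derivations commute and never lower the order in $\epsilon$. So (3) may be differentiated.

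An element of $\mathbb F$ is *finite* if it has no negative powers of $\epsilon$. Its *limit* is then its constant term. The next two elementary lemmas are proved in Appendix A.2.

**Lemma 12** *The limits of the finite vectors in a subspace $V\subseteq\mathbb F^N$ form a $\mathbb K$-subspace of dimension $\dim V$.*

**Lemma 13 (Chain rule)** *Let $\mathcal Z$ be a set of coordinates, and let $E\subseteq\mathbb F$ be a subfield killed by every $\partial_z$ with $z\in\mathcal Z$. If $y$ is algebraic over $E(\sigma_1,\dots,\sigma_S)$, there are $a_i,b_{il}\in\mathbb F$ such that, for all $z,z'\in\mathcal Z$,*
$$\partial_zy=\sum_ia_i\,\partial_z\sigma_i,\qquad \partial_{z'}\partial_zy=\sum_ia_i\,\partial_{z'}\partial_z\sigma_i+\sum_{i,l}b_{il}\,\partial_z\sigma_i\,\partial_{z'}\sigma_l .$$

### 3.2. Proof of Theorem 11

Suppose that $S\le(k+h)d'$. Fix a block of $b$ consecutive rounds after the first $k$ rounds, and let $\sigma_1,\dots,\sigma_S$ be the registers at its end. Let $J$ be the set of permitted $M$-entries in the first $k$ rounds and in the block, so that $|J|=(k+b)d'$.

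For a vector $v\in\mathbb K^{bd'}$ indexed by the $M$-entries of the block, let $v_t\in\mathbb K^{d'}$ be its part in row $t$, padded with zeros.

**Lemma 14** *There are matrices $\Gamma_1,\dots,\Gamma_S\in\mathbb F^{d'\times k}$ and a subspace $V_0\subseteq\mathbb K^{bd'}$ of codimension at most $hd'$ with the following property. For every $v\in V_0$ there is $\xi\in\mathbb F^J$ such that, for every entry $c_{tl}$ of $C$ in the block,*
$$\sum_i\Gamma_i\sum_{z\in J}\xi_z\,\partial_{c_{tl}}\partial_z\sigma_i\quad\text{is finite, with limit }v_te_l^T. \tag{4}$$

**Proof** The entries of $\Pi$ are algebraic over $E(\sigma_1,\dots,\sigma_S)$, where $E$ is generated by $\mathbb F_0$, $\epsilon$ and the rows after the block. Apply Lemma 13 to each entry, and collect the coefficients $a_i$ into matrices $\Gamma_i$. Define
$$V=\Big\{\xi\in\mathbb F^J:\ \sum_z\xi_z\,\partial_z\sigma_i=0\text{ for all }i\Big\}.$$
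Then $\dim V\ge(b-h)d'$. For $\xi\in V$, the chain rule gives $\sum_z\xi_z\partial_z\Pi=0$. It also shows that the expression in (4) equals $\sum_z\xi_z\partial_{c_{tl}}\partial_z\Pi$, since the terms with $b_{il}$ vanish.

Let $\xi\in V$ be finite, with limit $(u,v)$, where $u$ belongs to the first $k$ rounds and $v$ to the block. Differentiating (3) twice proves (4).

Differentiating (3) once shows that the perturbation $(u,v)$ of $M$ leaves $M^TC$ unchanged. Each column of $M$ has $k$ permitted entries in the first $k$ rounds. The corresponding $k$ rows of $C$ are linearly independent, because their entries are algebraically independent. So $v=0$ implies $u=0$. By Lemma 12, the vectors $v$ form a space $V_0$ of dimension $\dim V$. ∎

By $(\star)$ we have $(k+j)d\le(k+4j)d'$. Take $h=4j$ and $b=2h$, and suppose that $\tau$ registers change during the block.

An unchanged register is algebraic over $\mathbb F_0$, $\epsilon$ and the earlier rows. So every $\partial_{c_{tl}}$ of the block kills it. All the expressions (4) therefore lie in the span of $\tau$ of the matrices $\Gamma_i$. Let $U\subseteq\mathbb K^{d'}$ be the span of all $v_t$ with $v\in V_0$. The limits in (4) span $U\otimes\mathbb K^k$, so Lemma 12 gives $\tau\ge k\dim U$.

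Each $v_t$ is supported on one of the $g$ column sets. Thus $U$ is the direct sum of its parts on these sets. Each set occurs $b$ times in the block, so $\dim V_0\le b\dim U$. Hence $\dim U\ge d'/2$ and $\tau\ge kd'/2$.

There are $\Omega(ns/(jd))$ disjoint blocks. So $3\Lambda=\Omega(nsk/j)$. ∎

## 4. An Algorithm with Little Spare Memory

**Theorem 15** *Assume $(\star)$ and $j\ge1/\alpha$. A deterministic real RAM algorithm with square roots computes an $(\alpha,k)$-cov-sketch of any $s$-sparse stream in $(k+O(j))d$ registers, including temporary ones. It can be implemented in either of the following times.*

*(a) $O(\mathsf{nnz}(A)k+nk^3\log(2k)+dk^2)$.*

*(b) $O((nsk/j)\,d^\eta+dk^2)$ for any fixed $\eta>0$, provided that $k=\lfloor d^\kappa\rfloor$ for a fixed $0<\kappa\le1/3$ and $jd/s\le k^{1-\kappa}$.*

**Overview of the algorithm.** Let $\ell=k+\lceil4/\alpha\rceil$. As in Luo et al. (2016), we keep the sketch in factored form $B=LW$, with $L$ small and invertible. The rows of $B$ stay linearly independent. We choose the discarded direction so that each new row $a$ changes $W$ only by a matrix $fa^T$. Such changes preserve sparsity and can be postponed. Initially $B$ has no rows.

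---

**Algorithm 1** Update

**Input:** $B=LW$ and a new row $a$.

1. Let $B_+=[B;a^T]$ and $G=B_+B_+^T$.
2. If $G$ is nonsingular and $B$ has fewer than $\ell$ rows, append $a^T$ to $W$, set $L=\mathsf{Diag}(L,1)$ and return.
3. If $G$ is singular, let $\delta=0$ and let $u$ be a null vector of $G$. Otherwise find $\delta>0$ and $u$ with nonzero last coordinate such that $G\succ\delta I$ and $u^TGu\le3\delta\|u\|^2$.
4. Scale $u$ to the form $(-p,1)$. Let $\tilde B=J_1(B+pa^T)$, where $J_1^TJ_1=(I+pp^T)^{-1}$.
5. Find $J_2$ with $J_2^TJ_2=I-\delta(\tilde B\tilde B^T)^{-1}$.
6. Set $f=L^{-1}p$, then $W=W+fa^T$ and $L=J_2J_1L$.

---

The matrices $J_1,J_2$ are square Cholesky factors. The matrices $B_+$ and $\tilde B$ are never formed.

In the singular case, the last coordinate of $u$ is nonzero because the rows of $B$ are independent.

In the nonsingular case, start from $\delta=1/(2\operatorname{tr}G^{-1})$ and double $\delta$ while $G-2\delta I\succ0$. This takes $O(\log\ell)$ Cholesky eliminations. The last one meets a nonpositive pivot, which gives a unit vector $v$ with $v^TGv\le2\delta$. If the last coordinate of $v$ is nonzero, take $u=v$. Otherwise replace that coordinate by $\pm\sqrt\delta/\|a\|$, with the sign that makes the cross term nonpositive.

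**Correctness.** The rows of $J_1[I,p]$ are an orthonormal basis of $u^\perp$. Hence
$$B_+^TB_+=\tilde B^T\tilde B+ee^T,\qquad e=B_+^Tu/\|u\|,\qquad\|e\|^2\le3\delta .$$
In both cases $\tilde B\tilde B^T\succ\delta I$. So $J_2$ is invertible, and the new sketch $J_2\tilde B$ has independent rows.

The update removes $ee^T+\delta Q$ from $B_+^TB_+$, where $Q$ projects onto the row space of $\tilde B$. If $\delta>0$, then $Q$ has rank $\ell$. Thus $\|A^TA-B^TB\|_2\le4\sum\delta$. Taking traces on the orthogonal complement of the top $k$ right singular vectors of $A$ gives $(\ell-k)\sum\delta\le\Delta$. The error is therefore at most $\alpha\Delta$.

**Space and running time.** We also maintain $WW^T$. All the small matrices can be computed from $L$, $WW^T$, $Wa$ and $\|a\|^2$ in $O(\ell^3\log\ell)$ steps. Computing $Wa$ and adding $fa^T$ take $O(\ell\,\mathsf{nnz}(a))$ steps. At the end, $LW$ is formed column by column in $O(d\ell^2)$ steps. The space is $\ell d+O(d+\ell^2)$. This proves (a).

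For (b), buffer $b=\lfloor jd/s\rfloor\le k^{1-\kappa}$ rows as a sparse matrix $Y$. Compute $WY^T$ and $YY^T$. These suffice to run all $b$ updates on the small matrices, because the product needed at step $t$ is
$$Wa_t+\sum_{i<t}f_i\langle a_i,a_t\rangle .$$
Then add $[f_1,\dots,f_b]\,Y$ to $W$.

Compute these three products in tiles of $\lceil d/k\rceil$ columns, treating each tile of $Y$ as dense. Theorem 5 gives $\omega(\kappa,1-\kappa,\kappa(1-\kappa))=1$. So each tile takes $O(d^{1+\eta})$ steps and $O(d)$ temporary registers.

One buffer thus costs $O(kd^{1+\eta})$ steps. This covers the small computations as well, since $b\le k$ and $k^3\le d$. There are $O(ns/(jd))$ buffers, which proves (b). ∎

## 5. Larger Memory and Matrix Multiplication

Once the spare memory is as large as the sketch, counting writes gives nothing superlinear. Lemma 14 still determines the arithmetic cost of dense rows.

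**Theorem 16** *Fix $0<\kappa\le1$ and $\rho\ge\kappa$. Let $k=\Theta(d^\kappa)$ with $k\le d/2$, let $\alpha\ge1/k$, and let $n\ge d^{\rho+2}$. Consider arithmetic algorithms with $O(d^{1+\rho})$ registers that output an $(\alpha,k)$-cov-sketch of every real stream with probability at least $2/3$. Each needs $n\,d^{\omega(1,\kappa,\rho)-\rho-o(1)}$ expected steps in the worst case. For every fixed $\eta>0$, one of them takes $O(n\,d^{\omega(1,\kappa,\rho)-\rho+\eta})$ steps.*

### 5.1. Lower Bound

Take $s=d$, so that a round is one row. Choose $h=\Theta(d^\rho)$ with $S\le(k+h)d'$, and let $b=4h$. Suppose that a block takes $\tau$ steps.

For a value $y$, let $\mathsf D y$ be the matrix $(\partial_{c_{tl}}\partial_zy)$, indexed by $z\in J$ and by the $C$-entries of the block. It is zero for input entries and for the registers at the start of the block.

If $y$ is computed from $y_1,y_2$, then Lemma 13 expresses $\mathsf Dy$ as a linear combination of $\mathsf Dy_1$ and $\mathsf Dy_2$ plus a matrix of rank at most two. So all the $\mathsf D\sigma_i$ lie in the span of $2\tau$ rank-one matrices.

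Apply (4) to a basis of $V_0\subseteq\mathbb K^{b\times d'}$. It shows that the bilinear map $(v,N)\mapsto v^TN$ on $V_0\times\mathbb K^{b\times k}$ is the limit of a tensor of rank at most $2\tau$ over $\mathbb F$. Polynomial equations for tensors of that rank pass to the limit. So the map has border rank at most $2\tau$ over $\mathbb C$.

**Lemma 17** *Let $V_0\subseteq\mathbb C^{4h\times d'}$ have codimension at most $hd'$. The border rank of $(v,N)\mapsto v^TN$ on $V_0\times\mathbb C^{4h\times k}$ is at least that of multiplying a $\lceil d'/2\rceil\times2h$ matrix by a $2h\times k$ matrix.*

The proof is in Appendix A.3. The border rank of this last product is at least $d^{\omega(1,\kappa,\rho)-o(1)}$ (Bini, 1980; Lotti and Romani, 1983). Summing over $\Omega(n/h)$ blocks proves the lower bound.

### 5.2. Upper Bound

We use the standard Nyström sketch. Let $p=576k$, and let $\Omega\in\mathbb R^{d\times2p}$ be Gaussian. If $2p>d$, use $\Omega=I$, which makes the result exact.

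Put $G=A^TA$ and maintain $Y=G\Omega$. Each buffer of $\lceil d^\rho\rceil$ rows needs two rectangular products, which gives the stated time and space. At the end, output a factor of $Y(\Omega^TY)^\dagger Y^T$, using $O(dk^2)$ steps.

The error is $\|(I-Q)G^{1/2}\|_2^2$, where $Q$ projects onto the range of $G^{1/2}\Omega$. Theorem 10.6 of Halko et al. (2011), with target rank and oversampling both equal to $p$, gives
$$\mathbb E\|(I-Q)G^{1/2}\|_2\le\Big(1+\sqrt{\tfrac p{p-1}}\Big)\sigma_{p+1}(A)+\frac{e\sqrt{2p}}p\sqrt\Delta\le8\sqrt{\Delta/p}.$$
Here we used $\sigma_{p+1}(A)^2\le2\Delta/p$. By Markov's inequality, with probability at least $2/3$ the error is at most $576\Delta/p\le\alpha\Delta$. ∎

Now take $\rho=\kappa$, which is the space $O(kd)$. Time $O(nd^{1+\eta})$ is possible for every $\eta>0$ exactly when $\omega(1,\kappa,\kappa)=1+\kappa$. This holds for all $\kappa\in(0,1]$ if and only if $\omega=2$. At present, Theorem 5 gives $k^{\kappa/4+\eta}$ steps per entry.

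## 6. Conclusion

In the models and ranges above, a covariance sketch with $j$ spare rows of memory costs $\Omega(k/j)$ writes per nonzero. Buffering attains this bound in the ranges of Table 1. So the extra memory in fast versions of FD is necessary, whatever progress is made on matrix multiplication.

We have not settled Huang's question when the space is $O(kd)$ with an arbitrary constant and the rows are sparse. A buffer then brings the number of writes down to $O(1)$ per nonzero, so a lower bound would have to count computation. Our bounds also do not apply to sketches that guarantee only projection error.

## Appendix A. Omitted Proofs

### A.1. Proof of Lemma 4

Write $Q_1=P+\mathcal A$, $Q_2=P+\mathcal B$ and $Q=P+\mathcal A+\mathcal B$. The identity $|\mathcal A+\mathcal B|\,|\mathcal A\cap\mathcal B|=|\mathcal A|\,|\mathcal B|$ gives $I(Q_1;Q_2\mid Q)=0$. Each of $Q_1,Q_2$ determines $Q$. Therefore
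$$H(X\mid Q)-H(X\mid Q_1)=I(X;Q_1\mid Q)\le I(Q_2;Q_1\mid Q)+H(X\mid Q_2)=H(X\mid Q_2).\qquad∎$$

### A.2. Proofs of Lemmas 12 and 13

For Lemma 12, take a basis matrix of $V$ and a maximal minor of largest absolute value. Change the basis so that this submatrix is the identity. By Cramer's rule, all entries are now finite. The limits of the basis vectors are independent, since they contain the identity. Every finite vector in $V$ has finite coordinates in this basis, so these limits span all the others. ∎

For Lemma 13, clear denominators in the minimal polynomial of $y$. This gives a polynomial $F$ over $E$ with $F(\sigma,y)=0$ and $F_y(\sigma,y)\ne0$. Differentiating gives the first formula, with $a_i=-F_{\sigma_i}/F_y$. Each $a_i$ is again algebraic over $E(\sigma)$, so $\partial_{z'}a_i=\sum_lb_{il}\partial_{z'}\sigma_l$ for some $b_{il}$. The product rule gives the second formula. ∎

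### A.3. Proof of Lemma 17

We use the border substitution argument of Landsberg and Michałek (2018). Let $r$ be the border rank of the restriction to $V_0$. Consider the subspaces of dimension $\dim V_0$ on which the restriction has border rank at most $r$. They form a nonempty closed subset of a Grassmannian, invariant under $GL_{4h}\times GL_{d'}$.

By Borel's fixed point theorem, one such subspace $V$ is invariant under pairs of invertible triangular matrices. The diagonal matrices force $V$ to be spanned by matrix units. The triangular ones force the positions of these units to be closed under decreasing either index.

If the position $(2h,\lceil d'/2\rceil)$ were missing, the codimension would be at least $(2h+1)d'/2>hd'$. So $V$ contains every matrix supported on the leading $2h\times\lceil d'/2\rceil$ rectangle. ∎

## References

H. Abelson. Lower bounds on information transfer in distributed computations. *JACM*, 1980.

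J. Alman, J. Nogler and V. Vassilevska Williams. Subquadratic time matrix multiplication data structures beyond the dual exponent, with applications. arXiv:2612.46974, 2026.

J. Alman and V. Vassilevska Williams. Truly subquadratic 3SUM and truly subcubic APSP via triangles in sparse lopsided graphs. arXiv:2610.06783, 2026.

A. Amanov, M. van den Berg and J. Zuiddam. Multiplying matrices via polynomials: exposition and barriers. arXiv:2610.30054, 2026.

S. Basu, R. Pollack and M.-F. Roy. *Algorithms in Real Algebraic Geometry*. Springer, 2006.

D. Bini. Relations between exact and approximate bilinear algorithms. Applications. *Calcolo*, 1980.

D. Chakraborty, L. Kamma and K. G. Larsen. Tight cell probe bounds for succinct Boolean matrix-vector multiplication. In *STOC*, 2018.

F. Chung, R. Graham, P. Frankl and J. Shearer. Some intersection theorems for ordered sets and graphs. *J. Combin. Theory A*, 1986.

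A. Deshpande, L. Rademacher, S. Vempala and G. Wang. Matrix approximation and projective clustering via volume sampling. *Theory of Computing*, 2006.

A. Gál and P. B. Miltersen. The cell probe complexity of succinct data structures. *Theoret. Comput. Sci.*, 2007.

M. Ghashami, E. Liberty and J. M. Phillips. Efficient frequent directions algorithm for sparse matrices. In *KDD*, 2016.

M. Ghashami and J. M. Phillips. Relative errors for deterministic low-rank matrix approximations. In *SODA*, 2014.

A. Golynski. Cell probe lower bounds for succinct data structures. In *SODA*, 2009.

N. Halko, P.-G. Martinsson and J. A. Tropp. Finding structure with randomness. *SIAM Review*, 2011.

Z. Huang. Near optimal frequent directions for sketching dense and sparse matrices. *JMLR*, 20, 2019.

J. M. Landsberg and M. Michałek. A $2n^2-\log_2(n)-1$ lower bound for the border rank of matrix multiplication. *IMRN*, 2018.

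K. G. Larsen, J. Nelson and H. L. Nguyen. Time lower bounds for nonadaptive turnstile streaming algorithms. In *STOC*, 2015.

E. Liberty. Simple and deterministic matrix sketching. In *KDD*, 2013.

G. Lotti and F. Romani. On the asymptotic complexity of rectangular matrix multiplication. *Theoret. Comput. Sci.*, 1983.

H. Luo, A. Agarwal, N. Cesa-Bianchi and J. Langford. Efficient second order online learning by sketching. In *NIPS*, 2016.

C. Musco and D. Woodruff. Is input sparsity time possible for kernel low-rank approximation? In *NIPS*, 2017.

OpenAI. An upper bound of 9/4 for the matrix multiplication exponent. Preprint, 2026.

V. Strassen. Vermeidung von Divisionen. *J. Reine Angew. Math.*, 1973.

P. Uznański. Rectangular matrix multiplication from polynomial products. arXiv:2610.10494, 2026.

D. Woodruff. Low rank approximation lower bounds in row-update streams. In *NIPS*, 2014.
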